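\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A short proof of the exactness of $\ell_0$ Bregman relaxations\\ with general data terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
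We study $\ell_0$-regularized criteria with a general data term, together with their $\ell_0$ Bregman relaxations (B-rex). Essafri, Calatroni and Soubies showed that, under a coordinate-wise concavity condition, such a relaxation has the same global minimizers as the original criterion and no additional local ones. Their proof relies on a case-by-case computation of the penalty and on an existence theorem drawn from asymptotic analysis. We give a proof that needs neither. One explicit minorant shows where the two criteria agree, and minimization over a compact cube does the rest. No convexity or coercivity of the data term is used. The same minorant also yields the closed form of the penalty, and hence its continuity, in a few lines.

\medskip
\noindent\textbf{Keywords:} $\ell_0$ regularization, exact relaxations, Bregman distances, proximal hulls, concave minimization.
\end{abstract}

\section{Introduction}

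Many estimation problems in statistics and imaging ask for a vector that explains the data with few non-zero entries. Penalizing the number of these entries leads to
\begin{equation}\label{eq:problem}
\hat\x\in\argmin_{\x\in\Cc^N}J_0(\x),\qquad
J_0(\x):=H(\x)+\lambda_0\|\x\|_0,\qquad
H(\x):=F_\y(\A\x)+\frac{\lambda_2}{2}\|\x\|_2^2 .
\end{equation}
Here $\A\in\R^{M\times N}$, $\lambda_0>0$, $\lambda_2\ge0$, the set $\Cc$ is $\R$ or $\R_{\ge0}$, and $\|\x\|_0$ is the number of non-zero entries of $\x$. The term $F_\y$ compares $\A\x$ with the observations $\y$. We ask only the following of it.

\begin{assump}\label{ass}
The function $F_\y$ is finite and continuous on $\A(\Cc^N)$.
\end{assump}

This assumption is in force throughout. It covers the real-valued convex data terms of~\cite{ECS}, such as least squares and logistic regression. It also covers the Kullback--Leibler term considered there, for which $\A$ is non-negative, $\Cc=\R_{\ge0}$ and the background is positive.

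Problem~\eqref{eq:problem} is NP-hard~\cite{Natarajan} and its objective is discontinuous. One therefore looks for a continuous objective with the same solutions and no new local minimizers, that is, for an \emph{exact} continuous relaxation.

\paragraph{Related works}
For least squares, Soubies, Blanc-F\'eraud and Aubert~\cite{CEL0} obtained such a relaxation with the CEL0 penalty, and later described a whole class of exact penalties~\cite{Unified}. The analysis in~\cite{CEL0} proceeds one coordinate at a time from the explicit piecewise quadratic form of CEL0. Carlsson~\cite{Carlsson} placed this construction within the theory of quadratic envelopes, or proximal hulls~\cite[Example~1.44]{RW}. He shows that global minimizers are preserved by bounding the relaxation below by the convex envelope of the original criterion. That bound uses a curvature condition in every direction, which is stronger than the coordinate-wise condition considered here.

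Essafri, Calatroni and Soubies~\cite{ECS} treated non-quadratic data terms by introducing B-rex, a Bregman proximal hull of $\lambda_0\|\cdot\|_0$ (see~\cite[Section~2.3]{WB} for such hulls in general). Their main result~\cite[Theorem~9]{ECS} is the exactness of the resulting relaxation $J_\Psi$ under a concavity condition. Its proof has two substantial inputs. The first is the closed form of B-rex, found by splitting a double supremum into cases~\cite[Proposition~5]{ECS}. The second is the existence of a global minimizer of $J_\Psi$ when $F_\y$ is coercive or $\lambda_2>0$~\cite[Theorem~8]{ECS}. For $\lambda_2=0$, this follows Nikolova's approach~\cite{Nikolova}: one computes a recession function, verifies asymptotic level stability, and applies a result of Auslender and Teboulle~\cite{AT}.

The extension to box constraints~\cite{Box} lists the facts on which exactness rests: the relaxation lies below $J_0$, agrees with it outside certain intervals, and is strictly concave along those intervals. The agreement is again obtained from a closed form computed by cases, and the deduction is referred to~\cite{ECS}. The later works~\cite{Landscape,Path} quote the theorem from~\cite{ECS}.

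A second source for this note is the classical principle that a coordinate-wise concave function attains its minimum over a box at a vertex; see Rosenberg~\cite{Rosenberg} and Tardella~\cite{Tardella}. The related idea of lowering the relaxed objective by moving a coordinate out of its interval of concavity appears in the macro algorithms of~\cite{CEL0,Path}.

\paragraph{Contributions and outline}
We prove all the assertions of~\cite[Theorem~9]{ECS} directly from the definition of B-rex. The two inputs above are replaced as follows.
\begin{itemize}
\item To show that $J_\Psi=J_0$ at a point, we exhibit one minorant that touches $\lambda_0\|\cdot\|_0$ there. The supremum defining B-rex need not be computed.
\item To preserve global minimizers, we minimize $J_\Psi$ over a large cube. The resulting point may lie on the boundary of the cube, and may not be even a local minimizer over $\Cc^N$. Concavity still forces $J_\Psi=J_0$ there, which is all that is needed.
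\end{itemize}
The second step adapts the vertex principle just recalled. The short argument for local minimizers is that of~\cite{ECS} and~\cite[Theorem~5.3]{Carlsson}, and we claim no novelty for it.

Section~\ref{sec:def} recalls the definition of B-rex. Section~\ref{sec:minorant} introduces the minorant and derives the closed form from it. Section~\ref{sec:exact} states the exact relaxation theorem and recovers the existence of solutions as a consequence. The proofs not given in the text are in Appendix~\ref{app}.

\paragraph{Notations}
We keep the conventions of~\cite{ECS}:
\begin{itemize}
\item $[N]=\{1,\dots,N\}$, and $\e_n$ is the $n$th standard basis vector of $\R^N$;
\item $\x^{(n)}=\x-x_n\e_n$;
\item $\sigma(\x)=\{n\in[N]:x_n\ne0\}$.
\end{itemize}
Neighborhoods are relative to $\Cc^N$, and global minimizers count as local minimizers.

\section{The B-rex and a short proof of its exactness}

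\subsection{Definition}\label{sec:def}

\begin{definition}[B-rex~\cite{ECS}]\label{def:brex}
Let $\Psi=\{\psi_n\}_{n\in[N]}$, where each $\psi_n:\Cc\to\R$ is continuous, strictly convex and differentiable on $\inte\Cc$, and $z\psi_n'(z)-\psi_n(z)\to+\infty$ as $|z|\to\infty$. For $\uu\in\Cc^N$ and $\z\in\inte\Cc^N$, set
\[
d_n(u_n,z_n)=\psi_n(u_n)-\psi_n(z_n)-\psi_n'(z_n)(u_n-z_n)\ge0,
\qquad D_\Psi(\uu,\z)=\sum_{n=1}^N d_n(u_n,z_n).
\]
A function $m=c-D_\Psi(\cdot,\z)$, with $c\in\R$, is an \emph{admissible minorant} if $m\le\lambda_0\|\cdot\|_0$ on $\Cc^N$. The B-rex and the relaxed criterion are
\[
B_\Psi(\x):=\sup\{m(\x): m\text{ is an admissible minorant}\},\qquad J_\Psi:=H+B_\Psi .
\]
\end{definition}

The equation $d_n(0,z)=\lambda_0$ has exactly one positive root $\alpha_n^+$ and, when $\Cc=\R$, exactly one negative root $\alpha_n^-$. Beyond these roots, $d_n(0,z)>\lambda_0$ (see Appendix~\ref{app:roots}). When $\Cc=\R_{\ge0}$ we put $\alpha_n^-=0$. These are the thresholds of~\cite{ECS}. We write
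\[
G_n:=(\alpha_n^-,0)\cup(0,\alpha_n^+),\qquad
E:=\{\x\in\Cc^N: x_n\notin G_n\text{ for all }n\in[N]\}.
\]

\begin{remark}
As in~\cite{Landscape,Path}, we take $\z$ in the interior of $\Cc^N$, since the Shannon entropy has no finite derivative at $0$. The original definition~\cite{ECS} also allows $z_n=0$ when $\Cc=\R_{\ge0}$. If this is permitted whenever $\psi_n'(0)$ is finite, all the proofs below hold verbatim, and Proposition~\ref{prop:formula} shows that $B_\Psi$ is unchanged. Continuity of $\psi_n$ is automatic except at the endpoint of $\R_{\ge0}$, where it is implicit in~\cite{ECS}.
\end{remark}

\subsection{An explicit minorant}\label{sec:minorant}

For $t\in\Cc$, let
\[
\tau_n(t):=\begin{cases}
\alpha_n^+&\text{if } 0\le t<\alpha_n^+,\\
\alpha_n^-&\text{if } \alpha_n^-<t<0,\\
t&\text{otherwise.}
\end{cases}
\]
Then $\tau_n(t)\ne0$, so $\tau_n(t)\in\inte\Cc$, and
\begin{equation}\label{eq:tau}
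d_n(0,\tau_n(t))\ge\lambda_0,\quad\text{with equality if }\tau_n(t)\ne t.
\end{equation}
To each $\x\in\Cc^N$ we attach the function
\begin{equation}\label{eq:m}
m_\x(\uu):=\sum_{n=1}^N\Big(\lambda_0-d_n\big(u_n,\tau_n(x_n)\big)\Big).
\end{equation}

\begin{lemma}\label{lem:contact}
Each $m_\x$ is an admissible minorant. The function $J_\Psi$ is lower semi-continuous and satisfies $J_\Psi\le J_0$, with equality on $E$.
\end{lemma}

\begin{proof}
The $n$th term of~\eqref{eq:m} never exceeds $\lambda_0$, and by~\eqref{eq:tau} it is at most $0$ when $u_n=0$. Hence $m_\x$ is admissible, with $c=N\lambda_0$. As a supremum of continuous functions below $\lambda_0\|\cdot\|_0$, the penalty $B_\Psi$ is lower semi-continuous and lies below $\lambda_0\|\cdot\|_0$.

Now let $\x\in E$ and take $\uu=\x$ in~\eqref{eq:m}. If $x_n\ne0$, then $\tau_n(x_n)=x_n$ and the $n$th term is $\lambda_0$. If $x_n=0$, it is $\lambda_0-d_n(0,\alpha_n^+)=0$. Thus $B_\Psi(\x)\ge m_\x(\x)=\lambda_0\|\x\|_0$. Adding the continuous function $H$ gives the claims on $J_\Psi$.
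\end{proof}

This lemma contains everything about B-rex that is needed to compare minimizers. For continuity, we observe that $m_\x$ attains the supremum at $\x$ even when $\x\notin E$. This recovers the formula of~\cite[Proposition~5]{ECS}.

\begin{proposition}[Closed form and continuity]\label{prop:formula}
For all $\x\in\Cc^N$,
\[
B_\Psi(\x)=m_\x(\x)=\sum_{n=1}^N\beta_n(x_n),\qquad \beta_n(t):=\lambda_0-d_n(t,\tau_n(t)).
\]
In particular, $B_\Psi$ and $J_\Psi$ are continuous on $\Cc^N$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:formula}.
\end{proof}

\subsection{Exact relaxation properties}\label{sec:exact}

The concavity condition of~\cite{ECS} requires that, for every $n\in[N]$ and $\x\in\Cc^N$,
\begin{equation}\label{eq:CC}
t\mapsto J_\Psi(\x^{(n)}+t\e_n)\ \text{ is strictly concave on }(\alpha_n^-,0)\text{ and on }(0,\alpha_n^+).\tag{CC}
\end{equation}

\begin{theorem}[Exact relaxation; {\cite[Theorem~9]{ECS}}]\label{th:main}
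Under~\eqref{eq:CC}, the function $J_\Psi$ is an exact continuous relaxation of $J_0$. That is, it is continuous and
\begin{align}
&\argmin_{\x\in\Cc^N}J_\Psi(\x)=\argmin_{\x\in\Cc^N}J_0(\x),\tag{P1}\label{P1}\\
&\text{each local, non-global minimizer of $J_\Psi$ is a local, non-global minimizer of $J_0$},\tag{P2}\label{P2}\\
&J_\Psi(\hat\x)=J_0(\hat\x)\text{ at each local minimizer $\hat\x$ of $J_\Psi$}.\tag{P3}\label{P3}
\end{align}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The proof uses one observation twice: at a point outside $E$, one can lower $J_\Psi$ by a small move of some coordinate within $G_n$. Applied in a neighborhood, this puts every local minimizer in $E$. Applied in a large cube containing a given point $\x$, it produces a point $\bar\x\in E$ with $J_0(\bar\x)\le J_\Psi(\x)$. Neither step requires $J_\Psi$ to have a global minimizer.

\begin{example}
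Take $N=1$, $\Cc=\R$, $\psi_1(x)=x^2/2$ and the logistic loss $H(x)=\log(1+e^x)$, with no ridge term. By Proposition~\ref{prop:formula}, $J_\Psi''=H''-1\le-3/4$ on $G_1$, so~\eqref{eq:CC} holds. If $\lambda_0\ge\log2$, then $0$ is the only global minimizer of $J_0$, and hence of $J_\Psi$. If $\lambda_0<\log2$, then $\inf J_0=\lambda_0$ is not attained, so neither function has a global minimizer. Both cases fall outside the existence theorem used in~\cite{ECS}.
\end{example}

\begin{remark}
The proof of \eqref{P1}--\eqref{P3} applies to any lower semi-continuous function $J:\Cc^N\to\R$ that lies below $J_0$, equals it on $E$ and satisfies~\eqref{eq:CC}, for arbitrary finite thresholds $\alpha_n^-\le0\le\alpha_n^+$. In particular, it applies to the folded concave penalties discussed in~\cite{ECS}.
\end{remark}

The existence of solutions is not part of Theorem~\ref{th:main}. As in the least-squares case~\cite{CEL0}, it can be transferred from $J_0$ to the relaxation afterwards. For $J_0$, the standard enumeration of supports suffices.

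\begin{coro}[Existence of solutions]
Assume~\eqref{eq:CC} and let $F_\y$ be bounded below. If $F_\y$ is coercive or $\lambda_2>0$, then the set in~\eqref{P1} is non-empty.
\end{coro}

\begin{proof}
For each $\omega\subseteq[N]$, the function $H$ has a minimizer $\x^\omega$ over $S_\omega=\{\x\in\Cc^N:\sigma(\x)\subseteq\omega\}$. Indeed, if $\lambda_2>0$ then $H$ is coercive. Otherwise $F_\y$ is coercive and attains its minimum over $\A(S_\omega)$, which is a finitely generated cone and hence closed. Since $J_0(\x^{\sigma(\x)})\le J_0(\x)$ for all $\x$, the best of the finitely many points $\x^\omega$ minimizes $J_0$.
\end{proof}

\section{Conclusions and outlook}

The exactness of B-rex follows from one explicit minorant, the Weierstrass theorem, and the fact that a strictly concave function has no local minimizer on an open interval. It does not depend on whether Problem~\eqref{eq:problem} has a solution. Apart from~\eqref{eq:CC}, the data term enters only through its continuity, so the theorem also holds for non-convex losses. Finding generating functions that satisfy~\eqref{eq:CC} tightly for such losses is a natural next question.

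\appendix
\section{Proofs of the results on B-rex}\label{app}

\subsection{The thresholds are well defined}\label{app:roots}

Let $\delta(z)=d_n(0,z)=\psi_n(0)-\psi_n(z)+z\psi_n'(z)$ on $\inte\Cc$. This function is continuous, because a differentiable convex function is $C^1$, and it is coercive by assumption. Convexity gives $0\le\delta(z)\le\psi_n(0)-2\psi_n(z)+\psi_n(2z)$, so $\delta(z)\to0$ as $z\to0$. Finally, if $0<z<w$ or $w<z<0$, then
\[
\delta(w)-\delta(z)=d_n(z,w)+z\big(\psi_n'(w)-\psi_n'(z)\big)>0 .
\]
Thus $\delta$ increases continuously and strictly from $0$ to $+\infty$ as $z$ moves away from the origin in $\Cc$, and it crosses the level $\lambda_0$ exactly once on each available side.\qed

\subsection{Proof of Proposition~\ref{prop:formula}}\label{app:formula}

Fix $\x$ and put $z_n=\tau_n(x_n)$. Let $Q_n=\{x_n\}$ if $z_n=x_n$, and let $Q_n$ be the closed segment between $0$ and $z_n$ otherwise. The box $Q=\prod_nQ_n\subseteq\Cc^N$ contains $\x$. At a vertex $\vv$ of $Q$, for each $n$, either $v_n=z_n\ne0$, or $v_n=0$ and $d_n(0,z_n)=\lambda_0$ by~\eqref{eq:tau}. Hence $m_\x(\vv)=\lambda_0\|\vv\|_0$.

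If $m$ is any admissible minorant, then $m-m_\x\le0$ at these vertices. This difference is affine, because the terms $\psi_n(u_n)$ cancel. It is therefore non-positive on $Q$, so $m(\x)\le m_\x(\x)$. Since $m_\x$ is itself admissible, $B_\Psi(\x)=m_\x(\x)$.

Each $\beta_n$ is continuous on the pieces defining $\tau_n$. Adjacent pieces have the common limit $0$ at the origin and $\lambda_0$ at a non-zero threshold. So $\beta_n$ is continuous on $\Cc$.\qed

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

Continuity is given by Proposition~\ref{prop:formula}. The rest uses only Lemma~\ref{lem:contact} and the following consequence of~\eqref{eq:CC}. If $\x\in\Cc^N$ and $x_n\in G_n$, then for all small $\varepsilon>0$,
\begin{equation}\label{eq:move}
x_n\pm\varepsilon\in G_n\quad\text{and}\quad
\min\big\{J_\Psi(\x-\varepsilon\e_n),\,J_\Psi(\x+\varepsilon\e_n)\big\}<J_\Psi(\x).
\end{equation}

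\paragraph{From $J_\Psi$ to $J_0$}
Let $\hat\x$ minimize $J_\Psi$ over a neighborhood $V$ of $\hat\x$. By~\eqref{eq:move}, $\hat\x\in E$. Therefore
\[
J_0(\hat\x)=J_\Psi(\hat\x)\le J_\Psi(\x)\le J_0(\x)\qquad\text{for all }\x\in V.
\]
This proves~\eqref{P3} and shows that $\hat\x$ is a local minimizer of $J_0$. Taking $V=\Cc^N$ gives $\argmin J_\Psi\subseteq\argmin J_0$.

\paragraph{From $J_0$ to $J_\Psi$}
Let $\hat\x$ be a global minimizer of $J_0$, and let $\x\in\Cc^N$. Choose $R$ so large that $[-R,R]$ contains every $x_n$ and every $G_n$. By lower semi-continuity, $J_\Psi$ has a minimizer $\bar\x$ over the compact cube $K=\Cc^N\cap[-R,R]^N$. The moves in~\eqref{eq:move} do not leave $K$, so $\bar\x\in E$. Therefore
\[
J_\Psi(\hat\x)\le J_0(\hat\x)\le J_0(\bar\x)=J_\Psi(\bar\x)\le J_\Psi(\x).
\]
As $\x$ was arbitrary, $\hat\x$ is a global minimizer of $J_\Psi$, which completes~\eqref{P1}.

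Finally, a local, non-global minimizer of $J_\Psi$ is a local minimizer of $J_0$ by the first step, and is not a global one by~\eqref{P1}. This is~\eqref{P2}.\qed

\end{document}
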